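\documentclass[12pt]{article}
\usepackage[a4paper, margin=0.98in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{claim}[thm]{Claim}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Coloring Burden of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many colors are needed for every pure Nash equilibrium of a hypergraphical game to be a conflict-free coloring, when a regulator chooses one anonymous payoff rule, with a fee for each color. For every hereditary family of hypergraphs, and among rules that always admit a pure equilibrium, we determine the answer up to factors polylogarithmic in the size of the hypergraph. It is the largest average degree of a Delaunay graph in the family. For $n$ discs in the plane an explicit rule needs only $O(\log^2 n)$ colors, whereas every rule that treats the colors symmetrically needs more than $n/2$.
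\end{abstract}

\section{Introduction}

In a wireless network each station picks one frequency and uses it for all the listeners in its range. A listener is served if one of the stations it hears uses a frequency that none of the others it hears uses. View stations as vertices, listeners as hyperedges and frequencies as colors. Then everyone is served exactly when the coloring is {\em conflict-free}. If the ranges are $n$ discs, a central planner can achieve this with $O(\log n)$ colors \cite{ELRS}.

Suppose instead that the stations choose for themselves. Smorodinsky and Smorodinsky \cite{SS} model this as a hypergraphical game \cite{PR}, in which each hyperedge hosts a symmetric game and each vertex collects the payoffs from its hyperedges. They bound the loss of welfare in equilibrium for a given number of colors. They also propose, as an open direction, the dual question: how many more colors does it take to get a conflict-free coloring in equilibrium than to dictate one? They name the ratio the {\em coloring burden of anarchy}. They further suggest studying other utility functions, and hypergraphs induced by discs.

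We study these questions together. As with the price of anarchy we consider the worst case, so we require {\em every} pure equilibrium to be conflict-free. A regulator may choose the game played on the hyperedges and may charge a fee for each color. The regulator knows the family from which the hypergraph is drawn, but not the hypergraph, and cannot tell one vertex or hyperedge from another. Our findings are as follows.

\begin{itemize}
\item
For discs, the games of \cite{SS} need $\Omega(n)$ colors. So does every {\em clustering} game, that is, every game that is invariant under renaming the colors.
\item
Once the colors are ordered and priced, $O(\log^2 n)$ colors suffice for discs, and even for pseudo-discs. The game has a potential, and best responses reach an equilibrium in polynomially many rounds.
\item
Suppose each listener needs $\tau$ unique frequencies (or all the frequencies it hears, if it hears fewer stations), where $\log n\le \tau\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Then for discs selfish stations match the worst-case bound of a central planner up to a constant factor.
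\item
The same construction is nearly optimal for {\em every} hereditary family. Let $d$ be the largest average degree of a Delaunay graph in the family, and let $\Delta$ bound the number of hyperedges at a vertex. Then $O(d\log n\log\Delta)$ colors suffice, and every rule that always admits a pure equilibrium needs $\Omega(d/\log^6 n)$.
\end{itemize}

Sparse Delaunay graphs are a familiar sufficient condition for conflict-free coloring with few colors. A planner can often do without this condition, but the last result shows that selfish players cannot. For example, $n$ axis-parallel rectangles can be colored centrally with $O(\log^2 n)$ colors \cite{HS}, yet every rule that always admits a pure equilibrium needs at least $\lfloor n/2\rfloor$.

\subsection{Related literature}

The closest work is \cite{SS}, which introduces the burden of anarchy informally and proves no bounds on it. We are not aware of later bounds. For simple graphs, Kun, Powers and Reyzin \cite{KPR} study the equilibria of the anti-coordination game, and Chaudhuri, Chung and Jamall \cite{CCJ} analyze selfish dynamics with $\Delta+2$ colors. Panagopoulou and Spirakis \cite{PS} design a game all of whose pure equilibria are proper colorings, with payoffs that depend on the global sizes of the color classes. The requirement that a single rule admit a pure equilibrium on every instance follows Chen, Roughgarden and Valiant \cite{CRV}.

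Conflict-free coloring was introduced by Even, Lotker, Ron and Smorodinsky \cite{ELRS}; see the survey \cite{survey}. The version with $\tau$ unique colors is studied in \cite{HKS}. Jartoux, Keller, Smorodinsky and Yuditsky \cite{JKSY} show that a planner needs $O(d\tau\log n)$ colors for it. From these works we borrow the division of the vertices into levels and the use of the Clarkson--Shor method \cite{CS}. Our count of blocked vertices resembles Irani's analysis of First-Fit \cite{Irani}. Exponential weights on hyperedges go back to Erd\H{o}s and Selfridge \cite{ES}, and designing a potential so that its local optima are good is the idea of non-oblivious local search \cite{KMSV}.

Our lower bound uses graph coverings to defeat an anonymous rule, as Angluin \cite{Angluin} did for anonymous networks. For this we prove that every graph of average degree $Cq\log^6 n$ contains a lift of the complete graph $K_q$. For fixed $q$, Pyber \cite{Pyber} found a $(q-1)$-regular subgraph under a logarithmic degree assumption, and some dependence on $n$ is necessary for $q\ge4$ \cite{PRS}. Our proof passes to an expander, in the manner of Koml\'os and Szemer\'edi \cite{KS}, and regularizes it by random sampling. Chakraborti, Janzer, Methuku and Montgomery \cite{CJMM} earlier regularized expanders by a different random procedure.

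\subsection{Organization of the paper}

Section~\ref{sec:model} defines rules and the burden of anarchy, and Section~\ref{sec:results} states the theorems. We construct and analyze our rule in Section~\ref{sec:upper}. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:discussion} describes the limits of the results and what remains open.

\section{Model}
\label{sec:model}

A {\em hypergraph} $H=(V,\E)$ consists of a finite set $V$ of vertices and a set $\E$ of non-empty subsets of $V$, the hyperedges. The {\em degree} of a vertex is the number of hyperedges containing it. For a coloring $c:V\to[k]$, let $c[e]$ be the multiset of the colors in $e$. The coloring is {\em $\tau$-strong} if every hyperedge $e$ has at least $\min\{\tau,|e|\}$ colors that occur exactly once in $c[e]$. A $1$-strong coloring is called {\em conflict-free}. Logarithms are in base $2$.

For $U\subseteq V$, the {\em induced} hypergraph $H[U]$ has vertex set $U$, and its hyperedges are the non-empty sets $e\cap U$. A {\em sub-hypergraph} of $H$ is obtained from some $H[U]$ by deleting hyperedges. A family is {\em hereditary} if it contains all sub-hypergraphs of its members. The {\em Delaunay graph} of $U$ is the graph on $U$ formed by the hyperedges of $H[U]$ of size two. The {\em Delaunay density} $d(H)$ is the largest average degree of the Delaunay graph of a non-empty set $U\subseteq V$.

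A finite set of regions and a set of points define a hypergraph whose vertices are the regions. Each covered point gives a hyperedge, consisting of the regions that contain it. We write $\DD_n$ for the hereditary family obtained in this way from at most $n$ discs in the plane.

\medskip
\noindent{\bf Rules:}
A {\em rule with $k$ colors} consists of a real payoff $f(i,\mathbf x)$ for every finite multiset $\mathbf x$ of colors and every $i\in\mathbf x$, and a real fee $p(i)$ for every color. On each hypergraph it defines a game whose players are the vertices, with utilities
$$u_v(c)=\sum_{e\ni v} f\bigl(c(v),c[e]\bigr)-p\bigl(c(v)\bigr).$$
The fee may be viewed as a one-player constituent game. An {\em equilibrium} always means a pure Nash equilibrium: a coloring in which no vertex gains by changing its own color. We distinguish two properties of a rule.
\begin{enumerate}
\item
A rule is {\em stable} if it has an equilibrium on every hypergraph.
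\item
A rule is a {\em clustering rule} if $f$ and $p$ are invariant under permutations of the colors.
\end{enumerate}
Both games of \cite{SS} are given by stable clustering rules. In their {\em conflict-free seeking} game there are no fees, and $f(i,\mathbf x)$ is $1$ if $i$ occurs once in $\mathbf x$ and $0$ otherwise.

\medskip
\noindent{\bf The burden of anarchy:}
For a family $\HH$, let $\chi_\tau(\HH)$ be the least $k$ such that every member has a $\tau$-strong $k$-coloring. Let $\kappa_\tau(\HH)$ be the least $k$ for which there is a stable rule with $k$ colors such that every equilibrium on every member is $\tau$-strong. We omit the subscript when $\tau=1$. The {\em coloring burden of anarchy} of $\HH$ is $\kappa_\tau(\HH)/\chi_\tau(\HH)\ge1$. In words, it compares the palettes that must be reserved in advance for the whole family, without and with central control.

\section{Results}
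\label{sec:results}

A function $\psi$ on colorings is a {\em potential} if $\psi(c)-\psi(c')=u_v(c)-u_v(c')$ whenever $c$ and $c'$ differ only at $v$. A maximizer of a potential is an equilibrium \cite{MS}, so a rule that has a potential on every hypergraph is stable.

In a {\em round of best responses} the vertices take turns in an arbitrary order, each at least once. In its turn a vertex switches to a best response, unless its color already is one.

\begin{thm}
\label{thm:upper}
Let $n,\Delta\ge2$ and $\tau\ge1$ be integers, and put
$$k_0=43\,\bigl(\tau+\lceil\log\Delta\rceil+2\bigr)\bigl(\lfloor\log n\rfloor+1\bigr).$$
For every $k\ge k_0$ there is an explicit rule with $k$ colors, depending only on $n,\Delta,\tau$ and $k$, that has a potential on every hypergraph. If $H$ has at most $n$ vertices, degrees at most $\Delta$ and $d(H)\le k/k_0$, then:
\begin{enumerate}
\item
Every equilibrium on $H$ is a $\tau$-strong coloring.
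\item
From any coloring, an equilibrium is reached within $O\bigl(n\Delta^2(\tau+\log\Delta)^2\log n\bigr)$ rounds of best responses.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $H$ have at most $n$ vertices, $n\ge2$, and suppose that $d(H)\ge C(k+1)\log^6 n$. Then $H$ has a sub-hypergraph, which is a bipartite graph, on which every stable rule with $k$ colors has an equilibrium that is not conflict-free.
\end{thm}

The two theorems give our main conclusion.

\begin{cor}
\label{cor:main}
Let $\HH$ be a hereditary family of hypergraphs with at most $n$ vertices and degrees at most $\Delta$, where $n,\Delta\ge2$. Suppose $d=\max_{H\in\HH}d(H)\ge1$. Then
$$\Omega\Bigl(\frac{d}{\log^6 n}\Bigr)\ \le\ \kappa(\HH)\ \le\ O(d\log n\log\Delta).$$
\end{cor}

A set shattered by $H$ has a complete Delaunay graph, so it has at most $d(H)+1$ elements. By the Sauer--Shelah lemma,
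\begin{equation}
\label{eq:sauer}
|\E|\le (n+1)^{d(H)+1}.
\end{equation}
Hence the upper bound is also $O(d^2\log^2 n)$. In particular, for hereditary families $\kappa$ is polylogarithmic in $n$ if and only if $d$ is.

For discs we obtain the following.

\begin{thm}
\label{thm:discs}
\mbox{}
\begin{enumerate}
\item
$\kappa(\DD_n)=O(\log^2 n)$, so the burden of anarchy of $\DD_n$ is $O(\log n)$.
\item
Fix $\epsilon>0$. If $\log n\le\tau\le n^{1-\epsilon}$, then $\kappa_\tau(\DD_n)$ and $\chi_\tau(\DD_n)$ are both $\Theta(\tau\log n)$, so the burden is $O(1)$.
\item
Every clustering rule with $k\le n/2$ colors has an equilibrium that is not conflict-free on some member of $\DD_n$. With $k=n$, every equilibrium of the conflict-free seeking game on $\DD_n$ is conflict-free. Thus the burden is $\Theta(n/\log n)$ if only clustering rules are allowed.
\end{enumerate}
The upper bounds on $\kappa$ and $\kappa_\tau$ also hold for pseudo-discs.
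\end{thm}

\section{A rule with ordered colors}
\label{sec:upper}

The usual centralized scheme gives the first color to a large set containing no hyperedge of size at least two, and continues with the hypergraph induced by the other vertices. It is easy to make selfish players choose a {\em maximal} such set, but that is not enough. Consider the hyperedges $\{v_1,\dots,v_i,v_j\}$ for $1\le i<j\le n$. All Delaunay graphs are stars, yet the first remaining vertex is always a maximal set on its own, so the scheme may use $n$ colors.

We therefore divide the colors into levels, with many colors in each and a fee for passing to a higher level. A hyperedge with few remaining vertices penalizes repeated colors. A hyperedge with many remaining vertices rewards those that pass, and the reward decays exponentially with their number. We will show that in equilibrium at most half of the remaining vertices pass each level.

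\medskip
\noindent{\bf The rule:}
Put
$$L=\lfloor\log n\rfloor+1,\qquad K=\Bigl\lfloor\frac{k-1}{L}\Bigr\rfloor,\qquad b=\tau+\lceil\log\Delta\rceil+2,\qquad t=7b,$$
$$\beta=2^{\lceil\log\Delta\rceil+3},\qquad \alpha=\beta-1 .$$
Give $K$ colors to each of the {\em levels} $1,\dots,L$. The remaining colors, of which there is at least one, have level $L+1$. For an integer $x\ge0$ define
$$g(x)=\begin{cases}\min\{\beta,2^{b-x}\}&\text{if }x<b,\\ 0&\text{if }x\ge b,\end{cases}
\qquad\qquad w(x)=\sum_{y\ge x}g(y).$$
The number $\alpha$ is odd, while $\beta$ and all the values of $g$ are even. Moreover,
\begin{equation}
\label{eq:g}
\alpha\ge6\Delta,\qquad g(x)=\beta\ \text{ for }x<\tau,\qquad g(x-1)\le2g(x)+2\ \text{ for }x\ge1 .
\end{equation}

Given a coloring, let $R_j$ be the set of vertices whose color has level at least $j$. A hyperedge $e$ is {\em $j$-small} if $|e\cap R_j|\le t$, and {\em $j$-large} otherwise. A {\em $j$-clash} in $e$ is a pair of its vertices that have the same color of level $j$. For $1\le j\le L$ put
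$$\varphi_j(e)=\begin{cases}\beta\cdot(\text{the number of $j$-clashes in }e)&\text{if $e$ is $j$-small},\\ w(|e\cap R_{j+1}|)&\text{if $e$ is $j$-large}.\end{cases}$$
This is an even integer between $0$ and $\beta t^2$, and it depends only on $c[e]$. Let $M=1+\alpha+\Delta\beta t^2$. The rule is
$$f(i,c[e])=-\sum_{j=1}^L M^{L-j}\varphi_j(e),\qquad\qquad p(i)=\alpha\sum_{1\le j<\mathrm{level}(i)}M^{L-j}.$$
Finally, define
$$\Phi_j(c)=\alpha|R_{j+1}|+\sum_{e\in\E}\varphi_j(e),\qquad\qquad \Phi(c)=\sum_{j=1}^L M^{L-j}\Phi_j(c).$$
All the members of a hyperedge receive the same payoff from it, and $-\Phi$ is the sum of these payoffs, one per hyperedge, minus all the fees. Hence $-\Phi$ is a potential on every hypergraph.

From now on $H$ satisfies the assumptions of Theorem~\ref{thm:upper}, and $d=k/k_0\ge1$. As $k_0=43bL$,
\begin{equation}
\label{eq:K}
K\ge k/L-1=43bd-1\ge6td .
\end{equation}
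A change of the color of one vertex is a {\em $j$-move} if the lower of the levels of its old and new colors is $j$. An $(L+1)$-move does not affect $\Phi$.

\begin{claim}
\label{claim:lex}
Let $j\le L$. A $j$-move leaves $\Phi_1,\dots,\Phi_{j-1}$ unchanged, and it is profitable if and only if it decreases $\Phi_j$.
\end{claim}

\begin{proof}
The value $\Phi_i$ is determined by $R_i$, $R_{i+1}$ and the colors of the vertices of level $i$. For $i<j$ the move changes none of these. If both colors have level $j$, the same holds for $i>j$ and we are done.

Otherwise $|R_{j+1}|$ changes by one. Then $\Phi_j$ changes by an odd integer, hence by at least $1$ in absolute value. Each later $\Phi_i$ changes by at most $\alpha+\Delta\beta t^2=M-1$. Since $(M-1)\sum_{i=j+1}^{L}M^{L-i}<M^{L-j}$, the changes of $\Phi$ and $\Phi_j$ have the same sign.
\end{proof}

The next lemma is a known form of the Clarkson--Shor bound (see \cite[Lemma 16]{JKSY}). We include its short proof.

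\begin{lem}
\label{lem:cs}
Let $R\subseteq V$. Call two vertices of $R$ {\em close} if they lie in a common hyperedge $e$ with $|e\cap R|\le t$. There are at most $\frac32td|R|$ close pairs.
\end{lem}

\begin{proof}
Put each vertex of $R$ in a set $U$ independently with probability $1/t$. A close pair is an edge of the Delaunay graph of $U$ with probability at least $t^{-2}(1-1/t)^{t-2}\ge1/(3t^2)$. That graph has at most $d|U|/2$ edges, and the expectation of this bound is $d|R|/(2t)$.
\end{proof}

The main step is the following.

\begin{lem}
\label{lem:level}
In every equilibrium, and for every $1\le j\le L$:
\begin{enumerate}
\item No $j$-small hyperedge contains a $j$-clash.
\item Every $j$-large hyperedge has at least $\tau$ vertices in $R_{j+1}$.
\item $|R_{j+1}|\le|R_j|/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $R=R_j$, $S=R_{j+1}$ and $T=R\setminus S$. The words small, large and clash refer to level $j$. A $j$-move does not change $R$, so it does not change which hyperedges are small. By Claim~\ref{claim:lex}, no $j$-move decreases $\Phi_j$. Put $x_e=|e\cap S|$, and define the {\em load} of $v\in R$ by
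$$\lambda(v)=\sum_{e\ni v,\ e\text{ large}}g(x_e).$$

(1) and (2). Let $v\in T$, and let $z$ be the total number of clashes involving $v$ in small hyperedges. Moving $v$ to a color of level $L+1$ changes $\Phi_j$ by $\alpha-\beta z-\lambda(v)$. This is non-negative and $\beta>\alpha$. Hence $z=0$, which proves (1), and
\begin{equation}
\label{eq:T}
\lambda(v)\le\alpha\qquad\text{for all }v\in T .
\end{equation}
A large hyperedge with $x_e<\tau$ would contain a vertex of $T$. By \eqref{eq:g} the load of that vertex would be at least $\beta$, contrary to \eqref{eq:T}. This proves (2).

(3) Call $v\in S$ {\em blocked} if each of the $K$ colors of level $j$ occurs in some small hyperedge containing $v$, and {\em free} otherwise. A blocked vertex is close to at least $K$ vertices of $T$. By Lemma~\ref{lem:cs} and \eqref{eq:K}, at most $\frac32td|R|/K\le|R|/4$ vertices are blocked.

A free vertex $v$ can move to a color of level $j$ without creating a clash in a small hyperedge. This changes $\Phi_j$ by
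$$-\alpha+\sum_{e\ni v,\ e\text{ large}}g(x_e-1)\ \le\ -\alpha+2\lambda(v)+2\Delta ,$$
where we used \eqref{eq:g}. The change is non-negative, so $\lambda(v)\ge\alpha/2-\Delta\ge\alpha/3$.

We now compare the total loads of $S$ and $T$. A large hyperedge with $g(x_e)>0$ has $x_e<b$, and therefore $|e\cap T|>t-b=6b>6x_e$. Let $F$ be the set of free vertices. By \eqref{eq:T},
$$\frac\alpha3|F|\le\sum_{v\in S}\lambda(v)=\sum_{e\text{ large}}g(x_e)\,x_e\le\frac16\sum_{e\text{ large}}g(x_e)\,|e\cap T|=\frac16\sum_{v\in T}\lambda(v)\le\frac\alpha6|T| .$$
Thus $|F|\le|T|/2$. It follows that $|R|\le\frac32|T|+\frac14|R|$, that is, $|T|\ge|R|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\mbox{}

\noindent{\bf Equilibria:}
In an equilibrium $|R_{L+1}|\le n/2^L<1$ by part 3 of Lemma~\ref{lem:level}. Given a hyperedge $e$, let $j\le L+1$ be the first index with $|e\cap R_j|\le t$. Then $e$ is $i$-small for all $i\ge j$. By part 1, the vertices of $e\cap R_j$ have pairwise distinct colors. The other vertices of $e$ have colors of lower levels, so each vertex of $e\cap R_j$ is uniquely colored in $e$. If $j=1$, these are all the vertices of $e$. If $j>1$, then $e$ is $(j-1)$-large, and by part 2 there are at least $\tau$ of them.

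\smallskip
\noindent{\bf Convergence:}
Call level $j$ {\em settled} if no vertex has a profitable $j$-move. By Claim~\ref{claim:lex}, whether a given vertex has such a move depends only on $R_j$, $R_{j+1}$ and the colors of the vertices of level $j$. An $i$-move with $i>j$ changes none of these. So once levels $1,\dots,j-1$ are all settled, they stay settled. From then on $\Phi_j$ is changed only by $j$-moves, each of which decreases it by at least $1$.

Suppose a later round starts with a vertex $v$ having a profitable $j$-move. It keeps having one until some $j$-move is made. Right after its turn, $v$ has no profitable move at all. Hence a $j$-move is made in this round. Since $0\le\Phi_j\le nM$, level $j$ is settled within $nM$ rounds. After $LnM$ rounds all levels are settled and the coloring is an equilibrium. Finally, $M=O(\Delta^2(\tau+\log\Delta)^2)$.
\end{proof}

The proof is unchanged if hyperedges may be repeated, provided that degrees are counted with multiplicity.

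\begin{proof}[Proof of parts 1 and 2 of Theorem~\ref{thm:discs}]
The Delaunay graph of a finite family of pseudo-discs, and in particular of discs, with respect to points is planar \cite{Keszegh}. So $d(H)<6$, and by \eqref{eq:sauer} we may take $\log\Delta=O(\log n)$. Theorem~\ref{thm:upper} with $k=6k_0$ gives
$$\kappa_\tau=O\bigl((\tau+\log n)\log n\bigr).$$

It remains to recall the standard bound $\chi_\tau(\DD_n)=\Omega(\tau\log(n/\tau))$ \cite{ELRS,HKS}. Take $n$ unit discs whose centers lie on a segment of length $1$. Every set of consecutive discs is the hyperedge of some point. A run of at least $2\tau$ consecutive discs has $\tau$ uniquely colored members. One of its halves contains at least $\tau/2$ of them, and their colors are missing from the other half. Repeating the argument in that other half proves the bound.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We begin with clustering rules, for which a tree suffices.

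\begin{proof}[Proof of part 3 of Theorem~\ref{thm:discs}]
We may assume $k\ge2$. Consider the tree with two adjacent centers, each with $k-1$ leaves. It has $2k\le n$ vertices and belongs to $\DD_n$. To see this, take two overlapping discs, and inside each place $k-1$ small disjoint discs that avoid the other. Put one point in the overlap and one in each small disc.

In a clustering rule all fees are equal, and an edge pays its endpoints some amount $x$ if their colors agree and some amount $y$ if they differ. If $x\ge y$, a constant coloring is an equilibrium. If $x<y$, color both centers $1$, and give the leaves of each center the colors $2,\dots,k$. The leaves have the largest possible utility. Each center sees every color exactly once and is indifferent. In both cases we have an equilibrium with a monochromatic edge.

Now consider the conflict-free seeking game with $k=n$. If two vertices of a hyperedge share a color, then some color is unused, and either vertex gains by switching to it. So every equilibrium is conflict-free. The statement on the burden follows from $\chi(\DD_n)=\Theta(\log n)$ \cite{ELRS}.
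\end{proof}

For general rules we need a different obstruction. A {\em lift of $K_q$} is a graph whose vertices are partitioned into non-empty sets $V_1,\dots,V_q$, and whose edges form one perfect matching between $V_i$ and $V_j$ for each pair $i<j$.

\begin{claim}
\label{claim:lift}
On a lift of $K_q$, every stable rule with $k<q$ colors has an equilibrium that is not conflict-free.
\end{claim}

\begin{proof}
Let $c$ be an equilibrium on the complete graph with vertex set $[q]$. Give every vertex of $V_i$ the color $c(i)$. Whichever color such a vertex switches to, its utility equals that of $i$ after the same switch in $K_q$. So we have an equilibrium on the lift. As $k<q$, there are $i\ne j$ with $c(i)=c(j)$, and the edges between $V_i$ and $V_j$ are monochromatic.
\end{proof}

This already proves the statement on rectangles in the introduction. Take a grid of $q=\lfloor n/2\rfloor$ thin horizontal and $q$ thin vertical rectangles. Put a point where the $i$th horizontal one crosses the $j$th vertical one, for all $i\ne j$. The resulting hypergraph is a lift of $K_q$.

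Theorem~\ref{thm:lower} holds because this obstruction is present in every graph of large average degree.

\begin{thm}
\label{thm:lift}
There is an absolute constant $C$ such that, for $n,q\ge2$, every graph with at most $n$ vertices and average degree $d\ge Cq\log^6 n$ contains a bipartite lift of $K_q$ as a subgraph.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Theorem~\ref{thm:lift} with $q=k+1$ to a Delaunay graph of average degree $d(H)$. The lift is a sub-hypergraph of $H$, and Claim~\ref{claim:lift} applies to it.
\end{proof}

The proof of Theorem~\ref{thm:lift} uses three known facts. Below, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\mathrm{vol}(X)$ is the sum of the degrees in $X$.

\begin{enumerate}
\item[(F1)]
A graph with $n\ge2$ vertices and average degree $d$ has a subgraph with all degrees in $[D/6,D]$, where $D=\lfloor(d/4-1)/\lceil\log n\rceil\rfloor+1$ \cite[Lemma 2.1]{BKPSTW}.
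\item[(F2)]
Cheeger's inequality \cite{Chung}: suppose that a graph has no isolated vertices, and that at least $\phi\min\{\mathrm{vol}(X),\mathrm{vol}(Y)\}$ edges cross every partition $(X,Y)$ of its vertices. Then the second largest eigenvalue of its normalized adjacency matrix is at most $1-\phi^2/2$.
\item[(F3)]
The matrix Chernoff bound \cite[Theorem 1.1]{Tropp}: let $Y$ be a sum of independent random positive semidefinite matrices of dimension at most $n$, each of norm at most $r$, and let $\mu\ge\|\mathbb EY\|$. Then
$$\Pr[\|Y\|\ge(1+\epsilon)\mu]\le n\exp(-\epsilon^2\mu/(3r))\qquad\text{for }0<\epsilon\le1.$$
(The case $\mu>\|\mathbb EY\|$ reduces to equality by adding deterministic multiples of the identity as further summands.)
\end{enumerate}

Throughout, $C$ is sufficiently large and $\gamma=1/(1152\log^2 n)$. We first pass to an almost regular expander.

\begin{lem}
\label{lem:expander}
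A graph as in Theorem~\ref{thm:lift} has a bipartite subgraph $G$, with sides $A$ and $B$, with $m$ edges and with degrees $d_v$, such that:
\begin{enumerate}
\item
All degrees lie in $[D/24,D]$, for some $D=\Omega(d/\log n)$.
\item
The $A\times B$ matrix $N$ with entries
$$N_{ab}=\frac{\one[ab\in G]}{\sqrt{d_ad_b}}-\frac{\sqrt{d_ad_b}}{m}$$
satisfies $\|N\|\le1-\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a bipartite subgraph with at least half of the edges and apply (F1). We get a bipartite graph $G_0$ with degrees in $[D/6,D]$, where $D=\Omega(d/\log n)$. Let $e(X)$ be the number of edges of $G_0$ inside $X$. Choose a non-empty set $U$ that maximizes
$$\rho=\frac{e(U)}{|U|\log(n|U|)},$$
and let $G=G_0[U]$. Comparing with the whole vertex set shows that $\rho\ge D/(24\log n)$. For $\emptyset\ne X\subsetneq U$, maximality gives $e(U\setminus X)\le\rho|U\setminus X|\log(n|U|)$. So the number of edges between $X$ and $U\setminus X$ is at least
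\begin{equation}
\label{eq:cut}
\rho|X|\log(n|U|)-e(X).
\end{equation}

(1) For a single vertex, \eqref{eq:cut} is at least $\rho\log n\ge D/24$.

(2) If $|X|\le|U|/2$, then $e(X)\le\rho|X|\log(n|X|)$ shows that \eqref{eq:cut} is at least $\rho|X|\ge\mathrm{vol}(X)/(24\log n)$. By (F2), the second eigenvalue of the normalized adjacency matrix of $G$ is at most $1-\gamma$. The positive eigenvalues of that matrix are the positive singular values of its $A\times B$ block. The largest is $1$, with unit singular vectors $(\sqrt{d_a/m})_{a\in A}$ and $(\sqrt{d_b/m})_{b\in B}$. Removing this component from the block leaves $N$.
\end{proof}

Next we give a spectral condition for a perfect matching. We write $J$ for an all-ones matrix. A {\em line sum} is a row sum or a column sum.

\begin{lem}
\label{lem:hall}
Let $W$ be a non-negative $h\times h$ matrix, $h\ge3$, whose line sums all lie in $[1-\delta,1+\delta]$. Suppose $\|W-\theta J\|<1-5\delta$ for some real $\theta$. Then the positive entries of $W$ contain a perfect matching between the rows and the columns.
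\end{lem}

\begin{proof}
Suppose not. By Hall's theorem $W$ has a zero submatrix whose numbers of rows and columns add up to $h+1$. After transposing if necessary, its set of rows $X$ has size $\xi h$ with $0<\xi\le(h+1)/(2h)\le2/3$. Choose a set $Y$ of exactly $\xi h$ columns that contains all the positive entries of these rows.

Put $x=\one_X-\xi\one$ and $y=\one_Y-\xi\one$. Both vectors are orthogonal to $\one$ and have squared norm $\xi(1-\xi)h$. Hence
$$x^{T}Wy=x^{T}(W-\theta J)y<(1-5\delta)\,\xi(1-\xi)h .$$
On the other hand, $\one_X^TW\one_Y=\one_X^TW\one$, and so
\begin{align*}
x^TWy&=(1-\xi)\,\one_X^TW\one-\xi\,\one^TW\one_Y+\xi^2\,\one^TW\one\\
&\ge\xi(1-\xi)h-\delta\,\xi(1+\xi)h\ \ge\ (1-5\delta)\,\xi(1-\xi)h ,
\end{align*}
since $1+\xi\le5(1-\xi)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $G$ be the graph of Lemma~\ref{lem:expander}. We choose disjoint random sets $A_1,\dots,A_q\subseteq A$ and $B_1,\dots,B_q\subseteq B$. Independently, each vertex $v$ joins each of the $q$ sets on its side with probability $p_v=d_v/(qD)$, and joins none with probability $1-d_v/D$. Every set has expected size $\sigma=m/(qD)$. Define $A\times B$ matrices by
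$$W_{ab}=\frac{qD}{d_ad_b}\,\one[ab\in G],\qquad\qquad Z=W-J/\sigma .$$
The weights compensate for the unequal degrees: for all $a\in A$ and $b\in B$,
\begin{equation}
\label{eq:weights}
\sum_{b'\in B}p_{b'}W_{ab'}=1,\qquad \sum_{a'\in A}p_{a'}W_{a'b}=1,\qquad \sqrt{p_ap_b}\,Z_{ab}=N_{ab}.
\end{equation}
Put $\eta=576q/D$. Since all degrees are at least $D/24$, we have $m\ge(D/24)^2$, and each of $W_{ab}$, $1/\sigma$ and $|Z_{ab}|$ is at most $\eta$. In particular,
\begin{equation}
\label{eq:square}
Z_{ab}^2\le\eta\,(W_{ab}+1/\sigma).
\end{equation}

Let $\epsilon=\gamma/60$ and $\zeta=2n\exp(-\epsilon^2/(24\eta))$. We will require $O(nq+q^2)=O(n^2)$ events, each of which fails with probability at most $\zeta$. Since
$$\epsilon^2/\eta=\Omega\bigl(d/(q\log^5n)\bigr)=\Omega(C\log n),$$
they all hold with positive probability when $C$ is large.

\smallskip
\noindent{\bf Sizes and line sums:}
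For all $i$, $a$ and $b$ we require
\begin{equation}
\label{eq:sums}
\frac{|A_i|}{\sigma},\quad\frac{|B_i|}{\sigma},\quad\sum_{a'\in A_i}W_{a'b},\quad\sum_{b'\in B_i}W_{ab'}\quad\in\ [1-\epsilon,1+\epsilon].
\end{equation}
Each of these is a sum of independent variables in $[0,\eta]$ and has mean $1$. By the Chernoff bound, each requirement fails with probability at most $2\exp(-\epsilon^2/(3\eta))\le\zeta$.

\smallskip
\noindent{\bf Norms:}
We expose the side $A$ first. For $a\in A$ let $y_a=(\sqrt{p_b}\,Z_{ab})_{b\in B}$. By \eqref{eq:weights} and \eqref{eq:square}, $\|y_a\|^2\le2\eta$. Let $Y_i$ be the matrix with rows $y_a$, $a\in A_i$. Then $Y_i^TY_i=\sum_{a\in A_i}y_ay_a^T$ has expectation $N^TN$. We apply (F3) with $r=2\eta$ and $\mu=1-\gamma\ge1/2$. Except with probability $\zeta$,
\begin{equation}
\label{eq:rows}
\|Y_i\|^2\le(1+\epsilon)(1-\gamma).
\end{equation}

Fix sets $A_1,\dots,A_q$ that satisfy \eqref{eq:rows} and their part of \eqref{eq:sums}. Now expose the side $B$, and fix $i$ and $j$. For $b\in B$ let $z_b=(Z_{ab})_{a\in A_i}$. By \eqref{eq:square} and \eqref{eq:sums}, $\|z_b\|^2\le4\eta$. The sum $\sum_{b\in B_j}z_bz_b^T$ has expectation $Y_iY_i^T$, and its norm is the squared norm of the submatrix $Z[A_i,B_j]$. We apply (F3) with $r=4\eta$ and $\mu=(1+\epsilon)(1-\gamma)$. Except with probability $\zeta$,
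\begin{equation}
\label{eq:norm}
\|Z[A_i,B_j]\|\le(1+\epsilon)\sqrt{1-\gamma}\le1-\gamma/2+\epsilon=1-29\epsilon .
\end{equation}

\smallskip
\noindent{\bf Equal sizes:}
Let $h=\lceil(1-\epsilon)\sigma\rceil$. As $\sigma\ge1/\eta$, we have $h\ge3$. By \eqref{eq:sums}, each of the $2q$ sets has at least $h$ elements. Choose uniformly random subsets $A_i'\subseteq A_i$ and $B_i'\subseteq B_i$ of size exactly $h$.

A vertex is discarded with probability at most $2\epsilon/(1+\epsilon)$. So each sum of entries of $W$ in \eqref{eq:sums} loses at most $2\epsilon$ in expectation. The Chernoff bound also holds for sampling without replacement \cite[Theorem 4]{Hoeffding}. Hence the loss exceeds $4\epsilon$ with probability at most $\exp(-2\epsilon/(3\eta))\le\zeta$.

\smallskip
\noindent{\bf The lift:}
Fix an outcome in which none of the above events fails. For all $i$ and $j$, the matrix $W[A_i',B_j']$ has line sums in $[1-5\epsilon,1+5\epsilon]$. Passing to a submatrix does not increase the norm, so \eqref{eq:norm} gives
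$$\|W[A_i',B_j']-J/\sigma\|<1-25\epsilon .$$
By Lemma~\ref{lem:hall} with $\delta=5\epsilon$, the graph $G$ contains a perfect matching between $A_i'$ and $B_j'$. Put $V_i=A_i'\cup B_i'$. For $i<j$, the matchings of $A_i'$ to $B_j'$ and of $A_j'$ to $B_i'$ together form a perfect matching between $V_i$ and $V_j$. The union over all $i<j$ is a lift of $K_q$ inside the bipartite graph $G$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

For discs, almost all of the burden of anarchy of clustering games comes from the symmetry between the colors. Once that symmetry is given up, the number of colors needed on a hereditary family is governed by its Delaunay density, and one construction is nearly optimal for all such families.

The restriction to pure equilibria cannot be removed. Under any rule the game on a single edge is symmetric, so it has a symmetric mixed equilibrium \cite{Nash}. In that equilibrium the edge is monochromatic with probability at least $1/k$. On $\lfloor n/2\rfloor$ disjoint edges we thus get a mixed equilibrium that is conflict-free with probability at most $(1-1/k)^{\lfloor n/2\rfloor}$. In particular, Theorem~\ref{thm:upper} cannot be obtained from a smoothness argument \cite{Roughgarden}, since such arguments extend to mixed equilibria.

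We leave the following questions open.
\begin{itemize}
\item
For $\tau=1$ we have only shown that $\kappa(\DD_n)$ lies between $\Omega(\log n)$ and $O(\log^2n)$. The extra logarithm arises because many hyperedges may meet $R_j$ in the same set, and additive utilities count all of them. Is the burden of anarchy of discs bounded?
\item
The payoffs of our rule are integers with $O(\log^2 n)$ bits for discs. Can the same number of colors be achieved with integer payoffs of polynomial size?
\item
What average degree forces a lift of $K_q$? For fixed $q\ge4$ the answer lies between $\Omega(\log\log n)$, by \cite{PRS}, and $O(\log^6n)$. Any improvement of the logarithmic factor in Theorem~\ref{thm:lift} carries over to Corollary~\ref{cor:main}.
\item
Theorem~\ref{thm:lower} uses stability only through the existence of an equilibrium on $K_{k+1}$. Does the lower bound of Corollary~\ref{cor:main} hold for rules that need to have equilibria only on the members of the family?
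\end{itemize}

\end{document}
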